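# The dimension exponent for finding the dual solution of a variational inequality with separated solutions and an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extragradient methods for nonmonotone variational inequalities assume that a dual solution exists, but they may converge to a different solution. This paper determines, up to logarithmic factors, how many evaluations of the mapping are needed to locate the dual solution in $\mathbb R^n$. The mapping is Lipschitz continuous, the solutions are uniformly separated, and the natural residual satisfies an error bound of order $p\ge1$. For small fixed values of the accuracy, separation and error bound constants, the optimal randomized cost is $\Theta(\log n)$ if $p=1$ and is $n^{\min\{p-1,1\}}$, up to logarithmic factors, if $p>1$. The lower bound holds for all randomized methods, on problems with exactly two solutions. Deterministic methods need at least $n$ evaluations for every $p$.

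**Key words.** Variational inequality, dual solution, extragradient method, error bound, oracle complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The problem $\mathrm{VI}(F,C)$ asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

A point $z\in C$ is a *dual solution*, or Minty solution, if

$$\langle F(y),y-z\rangle\ge0,\quad\forall\,y\in C.\tag{1.2}$$

The extragradient method [8] was designed for monotone mappings. Ye and He [14] obtained convergence of a projection method to a solution of (1.1) assuming only that (1.2) is solvable. Lei and He [10] obtained the same conclusion with projections onto $C$ alone. The limit, however, need not solve (1.2). Five of the six runs in [10, Table 1] end near solutions that are not dual solutions. In that example, adding an arbitrarily small positive constant to each component of $F$ destroys every solution except the dual one. It is therefore natural to ask at what cost the conclusion of [10] can be strengthened from a solution to a dual solution.

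The closest earlier work is that of Anagnostides, Farina, Sandholm and Zhang [1]. For Lipschitz mappings with a dual solution, they compute an approximate solution of (1.1) in polynomial time. They also show that an approximate solution of (1.2) can require $\Omega(2^n)$ evaluations. Their lower bound places no restriction on the solution set, whereas the example in [10] has finitely many solutions and an error bound of order two.

This paper treats Lipschitz problems with uniformly separated solutions and an error bound of order $p$, as specified in Definition 2.1. In this class, approximating *some* solution takes a number of evaluations independent of $n$. With the accuracy and the constants of the class fixed and small enough, we prove the following about the dual solution.

- For $1<p\le2$, every randomized method needs $\Omega((n/\log n)^{p-1})$ evaluations, and a randomized extragradient method uses $O(n^{p-1})$.
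- For $p=1$, the randomized cost is $\Theta(\log n)$.
- For $p>2$, the randomized cost lies between $\Omega(n/\log n)$ and $O(n\log n)$.
- For every $p\ge1$, the deterministic cost lies between $n$ and $O(n\log n)$.

The first two statements are the main results. To our knowledge, neither their lower bounds nor a method with cost sublinear in $n$ was known for this class.

Several ideas come from earlier work. The algorithm is a nonlinear analogue of the power method with a random start [9], and is related to the use of perturbations to leave strict saddle points [7]. A logarithmic lower bound for the corresponding eigenvector problem is proved in [12]. Hiding a chain of random orthonormal vectors is the lower bound technique of [4, 13], which goes back to [11]. The new task is to build such a chain while preserving (1.2) everywhere, an error bound with a constant independent of $n$, and a solution set of two points.

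## 2. Preliminaries

We write $S$ for the solution set of (1.1), $B$ for the closed unit ball, $\Pi_C$ for the projection onto $C$, and $a_+:=\max\{a,0\}$. Put

$$r(x):=x-\Pi_C(x-F(x))\quad(x\in C),\qquad D(x):=\min\{1,\operatorname{dist}(x,S)\}\quad(x\in\mathbb R^n).$$

**Definition 2.1.** Let $p\ge1$ and $\mu,\Delta\in(0,1]$. The class $\mathcal P(n,p,\mu,\Delta)$ consists of the problems $\mathrm{VI}(F,C)$ in $\mathbb R^n$ with $0\in C$ that satisfy the following conditions.

(A1) $F$ is Lipschitz continuous with constant $1$.

(A2) There is a dual solution $z$ with $\|z\|\le1$.

(A3) Any two distinct points of $S$ are at distance at least $\Delta$.

(A4) $\|r(x)\|\ge\mu D(x)^p$ for all $x\in C$.

The class grows when $p$ increases or when $\mu$ or $\Delta$ decreases.

**Definition 2.2.** A *method with $N$ evaluations* knows $C$ and the parameters of the class, evaluates $F$ at no more than $N$ points of $C$, and returns a point. Each evaluation point, and the output, is a measurable function of the values already obtained. In a *randomized* method it may also depend on a random seed. Projections and all other computations are free.

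**Proposition 2.1.** Under (A1)–(A3), the dual solution is unique and belongs to $S$.

*Proof.* Let $z$ be any dual solution and let $x\in C$. Take $y=z+\theta(x-z)$ in (1.2), divide by $\theta$, and let $\theta\downarrow0$. This gives $z\in S$. The dual solutions form a convex set, which is a singleton by (A3). □

**Example 2.1.** After rescaling, Example 4.1 of [10] is

$$C=[-\tfrac12,\tfrac12]^4,\qquad F(x)=(x_1^2,x_2^2,x_3^2,x_4^2).$$

Here $S=\{-\frac12,0\}^4$ and $z=(-\frac12,\dots,-\frac12)$. Since

$$r_i(x)=\min\{x_i^2,x_i+\tfrac12\}\ge\operatorname{dist}(x_i,\{-\tfrac12,0\})^2,$$

this problem belongs to $\mathcal P(4,2,\frac12,\frac12)$.

For $x\in\mathbb R^n$, define the extragradient step $E(x)$ and its gain $g(x)$ by

$$\bar x:=\Pi_C(x),\qquad y:=\Pi_C(\bar x-\tfrac12F(\bar x)),\qquad E(x):=\Pi_C(\bar x-\tfrac12F(y)),$$

$$g(x):=\|x-\bar x\|^2+\tfrac34\|\bar x-y\|^2.$$

Two evaluations of $F$ give both $E(x)$ and $g(x)$.

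**Lemma 2.1.** Assume (A1)–(A4), and let $\kappa:=4^{-p-2}\mu^2$. For all $x\in\mathbb R^n$ and $x^*\in S$,

$$\|E(x)-z\|^2\le\|x-z\|^2-g(x),\tag{2.1}$$

$$g(x)\ge\kappa D(x)^{2p},\tag{2.2}$$

$$\|E(x)-x^*\|\le2\|x-x^*\|.\tag{2.3}$$

*Proof.* The first estimate follows the classical argument of [8]. Write $w=E(x)$. The projection inequality for $w$, then (1.2), and then the projection inequality for $y$ give

$$\begin{aligned}\|w-z\|^2&\le\|\bar x-z\|^2-\|\bar x-w\|^2+\langle F(y),y-w\rangle\\&\le\|\bar x-z\|^2-\|\bar x-y\|^2-\|y-w\|^2+\langle F(\bar x)-F(y),w-y\rangle\\&\le\|\bar x-z\|^2-\tfrac34\|\bar x-y\|^2.\end{aligned}$$

Since $\|\bar x-z\|^2\le\|x-z\|^2-\|x-\bar x\|^2$, we obtain (2.1).

The function $\alpha\mapsto\|\bar x-\Pi_C(\bar x-\alpha F(\bar x))\|/\alpha$ is nonincreasing on $(0,\infty)$ [3, Lemma 2.2]. Hence $\|\bar x-y\|\ge\frac12\|r(\bar x)\|$, and

$$g(x)\ge\|x-\bar x\|^2+\tfrac3{16}\mu^2D(\bar x)^{2p}.$$

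One of $\|x-\bar x\|$ and $D(\bar x)$ is at least $D(x)/2$, which proves (2.2). Finally, $E$ is Lipschitz with constant $7/4$ and fixes $x^*$. □

**Lemma 2.2.** Let $q,z\in\mathbb R^n$ and $c>0$.

(i) If $\|u\|=1$ and $\langle u,z-q\rangle\ge c$, then $\|q+cu-z\|^2\le\|q-z\|^2-c^2$.

(ii) If $\|w-z\|^2\le\|q-z\|^2-c^2$, then $w\ne q$, and $u:=(w-q)/\|w-q\|$ satisfies $\langle u,z-q\rangle\ge c$.

*Proof.* Expanding the square gives (i). In (ii) it gives $2\langle w-q,z-q\rangle\ge\|w-q\|^2+c^2$. The right side is positive and at least $2c\|w-q\|$. □

**Lemma 2.3.** Let $u$ be uniform on the unit sphere of $\mathbb R^m$, let $\|e\|=1$, and let $0<\tau<1$. Then

$$\mathbb P\Big(\langle u,e\rangle\ge\frac1{2\sqrt m}\Big)\ge\frac3{32},\qquad\mathbb P(\langle u,e\rangle>\tau)\le\exp(-m\tau^2/2).$$

*Proof.* The variable $X=\langle u,e\rangle^2$ has $\mathbb EX=1/m$ and $\mathbb EX^2\le3/m^2$. The Paley–Zygmund inequality gives $\mathbb P(X\ge1/(4m))\ge3/16$, and the first bound follows by symmetry. The second is [2, Lemma 2.2]. □

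## 3. Main Results

We first give the algorithm and its cost, and then the lower bound.

Fix a problem in $\mathcal P(n,p,\mu,\Delta)$ and an accuracy $\varepsilon\in(0,1)$. Put

$$\bar c:=\frac\kappa4\Big(\frac\Delta4\Big)^{2p},\qquad\eta_j:=2^{-j-1}\bar c,\qquad N_j:=\Big\lceil\frac{16\,\eta_j^{2-2p}}\kappa\Big\rceil,\qquad\bar N:=\Big\lceil\frac{4\bar c}{\kappa(\bar c^2/4)^{2p}}\Big\rceil.$$

Let $J$ be the smallest positive integer such that

$$\eta_J\le\min\Big\{\varepsilon,\ \frac\Delta{8\sqrt n},\ \frac{\bar c^2}4\Big\}.\tag{3.1}$$

Extragradient steps become short near any solution. The following procedure prevents this by returning the iterate, after every step, to a slowly growing sphere around a point $q$ close to that solution.

**Procedure $L(q,u,c)$.** The input is a point $q$, a unit vector $u$ and a number $c\in(0,\bar c]$. While $c<\bar c$, perform the updates

$$w:=E(q+cu),\qquad u:=\frac{w-q}{\|w-q\|},\qquad c:=\min\Big\{\bar c,\sqrt{c^2+\kappa(c/2)^{2p}}\Big\},$$

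leaving $u$ unchanged if $w=q$. Return $q+\bar cu$.

**Algorithm 1.** (Randomized extragradient method)

**Step 0.** Set $w^0=0$ and $k=0$.

**Step 1.** Let $q$ be the first of the points $w^k,E(w^k),E^2(w^k),\dots$ with $g(q)\le\kappa\eta_0^{2p}$. Set $j=0$.

**Step 2.** If $j=J$, go to Step 3. Otherwise put $N=N_{j+1}$ and compute $x^i=E^i(q)$ for $0\le i\le N$.

(a) If $g(x^i)\le\kappa\eta_{j+1}^{2p}$ for some $i<N$, replace $q$ by the first such $x^i$, increase $j$ by one, and repeat Step 2.

(b) Otherwise set $u=(x^N-q)/\|x^N-q\|$ and $w^{k+1}=L(q,u,2\eta_j)$, and go to Step 4.

**Step 3.** Draw $u$ uniformly from the unit sphere. Compute $x^0=L(q,u,2\eta_J)$ and $x^i=E^i(x^0)$ for $i\le\bar N$. If

$$\sum_{i=0}^{\bar N-1}g(x^i)\ge4\bar c,\tag{3.2}$$

set $w^{k+1}=x^{\bar N}$. Otherwise set $w^{k+1}=q$.

**Step 4.** Increase $k$ by one and go to Step 1.

**Remark 3.1.** Step 1 terminates by (2.1). By (2.2), $\operatorname{dist}(q,S)\le\eta_j$ whenever Step 2 begins. In Step 2(b), (2.1) gives

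$$\|x^N-z\|^2\le\|q-z\|^2-N_{j+1}\kappa\eta_{j+1}^{2p}\le\|q-z\|^2-(2\eta_j)^2.\tag{3.3}$$

In particular $x^N\ne q$, so the algorithm is well-defined.

**Lemma 3.1.** Suppose that $\operatorname{dist}(q,S)\le c/2$ and $\langle u,z-q\rangle\ge c$. Then

$$\|L(q,u,c)-z\|^2\le\|q-z\|^2-\bar c^2.$$

Whether or not these hypotheses hold, $L(q,u,2\eta_j)$ applies $E$ at most $N_1+\dots+N_j$ times.

*Proof.* We show that each pass preserves both hypotheses. This is clear for the first, since $c$ increases. Let $x^*$ be a solution nearest to $q$, and let $x=q+cu$. Then

$$c/2\le\|x-x^*\|\le3c/2\le\Delta/2,$$

so $D(x)\ge c/2$ by (A3). Lemmas 2.1 and 2.2(i) give

$$\|E(x)-z\|^2\le\|q-z\|^2-c^2-\kappa(c/2)^{2p}.$$

By Lemma 2.2(ii), the updated $u$ and $c$ satisfy the second hypothesis. At termination, Lemma 2.2(i) gives the asserted inequality.

Once $c\ge2\eta_i$, each pass either reaches $\bar c$ or increases $c^2$ by at least $\kappa\eta_i^{2p}$. Thus $c$ reaches $2\eta_{i-1}$ within $\lceil12\eta_i^{2-2p}/\kappa\rceil\le N_i$ further passes. Since $2\eta_0=\bar c$, the count follows. □

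**Lemma 3.2.** The sequence $\{\|w^k-z\|\}$ is nonincreasing. Conditionally on the earlier iterations, with probability at least $3/32$,

$$\|w^{k+1}-z\|\le\varepsilon\quad\text{or}\quad\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\bar c^2.\tag{3.4}$$

*Proof.* By induction we may assume $\|w^k-z\|\le1$. By (2.1), every point $q$ used in iteration $k$ satisfies $\|q-z\|\le\|w^k-z\|$.

If the iteration ends in Step 2(b), then (3.3) and Lemmas 2.2(ii) and 3.1 give the second alternative of (3.4).

Suppose that it reaches Step 3. Since $\|x^0-q\|=\bar c$, we have $\|x^0-z\|^2\le\|q-z\|^2+3\bar c$. Therefore (3.2) implies

$$\|w^{k+1}-z\|^2\le\|q-z\|^2-\bar c,$$

and hence (3.4). If (3.2) fails, then $w^{k+1}=q$. In both cases $\|w^{k+1}-z\|\le\|q-z\|$, which proves monotonicity.

Choose $x^*\in S$ with $\|q-x^*\|\le\eta_J$. If $x^*=z$, the first alternative of (3.4) holds. Otherwise $\|z-q\|\ge\Delta/2$. By Lemma 2.3 and (3.1), the vector drawn in Step 3 then satisfies

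$$\langle u,z-q\rangle\ge\frac\Delta{4\sqrt n}\ge2\eta_J$$

with probability at least $3/32$. We claim that (3.2) holds on this event.

Lemma 3.1 and (2.1) give $\|x^i-z\|^2\le\|q-z\|^2-\bar c^2$ for all $i$. As $\|q-z\|\le1$, it follows that

$$\|x^i-x^*\|\ge\|q-z\|-\|x^i-z\|-\eta_J\ge\bar c^2/4.\tag{3.5}$$

Suppose that (3.2) fails. For $i<\bar N$ we then have $g(x^i)<4\bar c=\kappa(\Delta/4)^{2p}$, and so $D(x^i)<\Delta/4$. Initially $\|x^0-x^*\|\le2\bar c\le\Delta/2$. Whenever $i<\bar N$ and $\|x^i-x^*\|\le\Delta/2$, condition (A3) gives $\|x^i-x^*\|=D(x^i)<\Delta/4$, and (2.3) gives $\|x^{i+1}-x^*\|\le\Delta/2$.

Consequently $D(x^i)=\|x^i-x^*\|$ for all $i<\bar N$. By (2.2) and (3.5), the sum in (3.2) is at least $\bar N\kappa(\bar c^2/4)^{2p}\ge4\bar c$, a contradiction. □

**Theorem 3.1.** Let $\varepsilon,\beta\in(0,1)$ and $k=\lceil17(\bar c^{-2}+\ln(1/\beta))\rceil$. For every problem in $\mathcal P(n,p,\mu,\Delta)$, Algorithm 1 satisfies $\|w^k-z\|\le\varepsilon$ with probability at least $1-\beta$. The number of evaluations used to compute $w^k$ is at most

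$$M\ln\frac2\beta\cdot\begin{cases}\ln(2n/\varepsilon),&p=1,\\ n^{p-1}+\varepsilon^{2-2p},&p>1,\end{cases}$$

where $M$ depends only on $p$, $\mu$ and $\Delta$.

*Proof.* Let $X$ count the iterations among the first $k$ that satisfy (3.4). Lemma 3.2 gives

$$\mathbb E\,e^{-X}\le\big(1-\tfrac3{32}(1-e^{-1})\big)^k\le e^{-k/17}.$$

If $\|w^k-z\|>\varepsilon$, monotonicity shows that each counted iteration satisfies the second alternative of (3.4). Hence $X\le\bar c^{-2}$. By Markov's inequality, this has probability at most $\exp(\bar c^{-2}-k/17)\le\beta$.

By (2.1) and Lemma 3.1, one iteration applies $E$ at most

$$1+\frac1{\kappa\eta_0^{2p}}+2\sum_{j=1}^JN_j+\bar N$$

times. Only the sum depends on $n$ and $\varepsilon$. It is $O(J)$ if $p=1$ and $O(\eta_J^{2-2p})$ if $p>1$. Since $\eta_J$ is at least half the right side of (3.1), the bound follows. □

We now construct the mappings for the lower bound. A separable mapping such as that of Example 2.1 has a solution at every vertex of a box. We couple neighboring coordinates so that only two opposite vertices remain solutions. We also thicken the box so that a typical evaluation reveals only one new edge direction.

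Let $1\le p\le2$. Suppose that $\tau>0$, an integer $1\le T\le n$ and weights $0<a_1\le\dots\le a_T=\frac12$ satisfy

$$16\tau^2T\le1,\qquad\sum_{i=1}^Ta_i\le1,\qquad a_1\ge(2\tau)^p,\qquad\Big(\sum_{i=1}^ja_i^2\Big)^{1/2}\le2a_j^{1/p}\quad(j<T).\tag{3.6}$$

In particular, $\tau\le1/4$ and $\tau^2\le a_1/4$.

Let $v_1,\dots,v_T$ be orthonormal. For any vector $y$ and $1\le i\le T$, write $y_i:=\langle y,v_i\rangle$. Define

$$z:=\sum_{i=1}^Ta_iv_i,\qquad K_i:=\operatorname{conv}(\{v_i\}\cup\tau B),\qquad K:=\sum_{i=1}^Ta_iK_i,$$

where the last sum is a Minkowski sum. For $y\in\mathbb R^n$, put

$$G(y):=y-\Pi_K(y),\qquad t(y):=\tau(\tau+\|G(y)\|),$$

$$s_0(y):=\|y\|,\qquad s_i(y):=(y_i-t(y))_+\quad(1\le i\le T),\qquad s_{T+1}(y):=0,$$

$$h_i(y):=\min\{(a_i-y_i)_+,\ s_{i-1}(y)+s_i(y)+s_{i+1}(y)\},\qquad h(y):=\sum_{i=1}^Th_i(y)v_i.$$

The problem is

$$C:=\mathbb R^n,\qquad F(y):=\tfrac17\big(G(y)-h(y)\big).\tag{3.7}$$

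For $0\le k\le T$, we also use

$$V_k:=\operatorname{span}\{v_1,\dots,v_k\},\qquad K^{(k)}:=\sum_{i\le k}a_iK_i+\sum_{i>k}a_i\tau B\subset K.$$

**Lemma 3.3.** Let $y\notin K^{(k)}$, and let $u$ be the unit vector in the direction of $y-\Pi_{K^{(k)}}(y)$. Then

$$y=\sum_{i\le k}\theta_ia_iv_i+\lambda u,$$

where $\lambda>0$, $\theta_i\in[0,1]$, and $\theta_i=1$ whenever $u_i>\tau$.

*Proof.* The projection maximizes $\langle u,\cdot\rangle$ over $K^{(k)}$, so each of its summands maximizes this function over the corresponding set. On $\tau B$ the maximizer is $\tau u$. A point of $K_i$ has the form $\theta v_i+(1-\theta)\tau b$ with $\theta\in[0,1]$ and $b\in B$. At a maximizer, $b=u$ if $\theta<1$, and $\theta=1$ if $u_i>\tau$. Adding the summands and the vector $y-\Pi_{K^{(k)}}(y)$ proves the claim. □

**Lemma 3.4.** Problem (3.7) belongs to $\mathcal P(n,p,\frac1{5000},\frac12)$. Its solution set is $\{0,z\}$, and its dual solution is $z$.

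*Proof.* The mapping $G$ is $1$-Lipschitz. Thus $(s_1,\dots,s_T)$ has Lipschitz constant at most $1+\tau\sqrt T\le5/4$, and $(s_0,\dots,s_{T+1})$ has constant at most $5/3$. The vector of sums $s_{i-1}+s_i+s_{i+1}$ is therefore $5$-Lipschitz, and $h$ is $6$-Lipschitz. This proves (A1).

Since $z\in K$, we have $\langle G(y),y-z\rangle\ge0$. Also

$$\langle-h(y),y-z\rangle=\sum_ih_i(y)(a_i-y_i)\ge0.$$

Hence $z$ is a dual solution, and $\frac12\le\|z\|\le1$ by (3.6). Both $G$ and $h$ vanish at $0$ and at $z$. Since $r=F$, it remains to prove

$$\|F(y)\|\ge\tfrac1{5000}\min\{1,\operatorname{dist}(y,\{0,z\})\}^p.\tag{3.8}$$

Fix $y$, omit it from the notation, and let $\omega:=\max\{\|G\|,\|h\|\}$.

First, $G$ and $h$ cannot cancel. If $G\ne0$, apply Lemma 3.3 with $k=T$ and $u=G/\|G\|$. Whenever $u_i>\tau$, it gives $y_i>a_i$ and hence $h_i=0$. Thus $\langle u,h\rangle\le\tau\sum_ih_i\le\|h\|/4$. It follows, also when $G=0$, that

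$$\|G-h\|^2\ge\tfrac34(\|G\|^2+\|h\|^2),\qquad\text{so}\qquad\|F\|\ge\omega/9.\tag{3.9}$$

Next we show that $y$ is close to a vertex of the box. By the definition of $K$, the point $\Pi_K(y)$ lies within $\tau\sum_id_i$ of $z-d$ for some $d=\sum_id_iv_i$ with $0\le d_i\le a_i$. Therefore

$$y=z-d+e,\qquad\|e\|\le\min\{\tau,\|d\|/4\}+\omega.\tag{3.10}$$

Moreover, (3.6) gives

$$t\le(a_1+\omega)/4,\qquad\sqrt T\,t\le(\tau+\omega)/4.\tag{3.11}$$

Let $A:=\{i:y_i>a_i/2\}$ and $z_A:=\sum_{i\in A}a_iv_i$.

- If $i\notin A$, then $(a_i-y_i)_+\ge s_i$, so $h_i\ge s_i\ge y_i-t$. Hence $0\le a_i-d_i\le h_i+t+|e_i|$.
- If $i\in A$, then $s_i\ge a_i-y_i-t$, so $h_i\ge a_i-y_i-t$. Hence $0\le d_i\le h_i+t+|e_i|$.

These inequalities bound the coordinates of $z-d-z_A$. With (3.10) and (3.11), they yield

$$\|y-z_A\|\le\|h\|+\sqrt T\,t+2\|e\|\le4\omega+3\tau.\tag{3.12}$$

Call an index $1\le j<T$ a *switch* if exactly one of $j$ and $j+1$ belongs to $A$. At a switch, let $i$ be the index outside $A$ and $l$ the index in $A$. Then $a_i-y_i\ge a_j/2$ and $s_l\ge a_j/2-t$. Hence $\omega\ge h_i\ge a_j/2-t$, and (3.11) gives

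$$a_j\le5\omega\quad\text{for every switch }j.\tag{3.13}$$

*Case 1.* Suppose that $5\omega<a_1$. There is no switch, so $A$ is empty or contains every index.

If $A$ is empty, then $\omega\ge h_1\ge\min\{a_1/2,\|y\|\}$, and thus $\|y\|\le\omega$.

If $A$ contains every index, then $t\le3a_1/10$ gives $s_i\ge a_i/5$. Since $(a_i-y_i)_+\le a_i/2$, we obtain $h_i\ge\frac25(a_i-y_i)_+$. Hence $d_i\le\frac52h_i+|e_i|$. By (3.10), $\|d\|\le\frac72\omega+\frac14\|d\|$, and consequently

$$\|y-z\|\le\tfrac54\|d\|+\omega\le7\omega.$$

*Case 2.* Suppose that $a_1\le5\omega$. Then $\tau\le\frac12(5\omega)^{1/p}$. If there is no switch, $z_A\in\{0,z\}$. Otherwise let $j$ be the largest switch. The indices above $j$ are all in $A$ or all outside $A$. By (3.6) and (3.13),

$$\operatorname{dist}(z_A,\{0,z\})\le\Big(\sum_{i\le j}a_i^2\Big)^{1/2}\le2(5\omega)^{1/p}.$$

Together with (3.12), this gives $\operatorname{dist}(y,\{0,z\})\le4\omega+\frac72(5\omega)^{1/p}$.

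In both cases, the distance is at most $22\omega^{1/p}$ when $\omega\le1$. Since $p\le2$, for every value of $\omega$ we have

$$\min\{1,\operatorname{dist}(y,\{0,z\})\}^p\le484\,\omega.$$

Now (3.9) proves (3.8). □

For $0\le k<T$, define $F_k$ by the formulas leading to (3.7), with $K$ replaced by $K^{(k)}$ and with $s_i$ replaced by $0$ for $i>k$. The coefficients $h_i$ then vanish for $i>k+1$. Thus $F_k$ depends only on $v_1,\dots,v_{k+1}$.

**Lemma 3.5.** Let $0\le k<T$. If

$$y_i\le\tau\operatorname{dist}(y,V_k)\quad\text{for all }k<i\le T,\tag{3.14}$$

then $F(y)=F_k(y)$.

*Proof.* We first show that $\Pi_K(y)=\Pi_{K^{(k)}}(y)$. This is clear if $y\in K^{(k)}$. Otherwise, Lemma 3.3 gives $\operatorname{dist}(y,V_k)\le\lambda$ and $y_i=\lambda u_i$ for $i>k$. By (3.14), $u_i\le\tau$ for these indices. The maximum of $\langle u,\cdot\rangle$ on $K_i$ is therefore the same as on $\tau B$. Hence $\Pi_{K^{(k)}}(y)$ maximizes $\langle u,\cdot\rangle$ on $K$, and so it equals $\Pi_K(y)$.

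Since $K^{(k)}\subset V_k+\tau B$, we now have $\operatorname{dist}(y,V_k)\le\tau+\|G(y)\|$. Thus (3.14) gives $y_i\le t(y)$, that is, $s_i(y)=0$, for $i>k$. Neither replacement in the definition of $F_k$ changes the value at $y$. □

**Theorem 3.2.** Let $1\le p\le2$, let $n$ be sufficiently large depending on $p$, and put

$$T:=\begin{cases}\Big\lfloor\dfrac12\log_2\dfrac n{48\ln n}\Big\rfloor,&p=1,\\[3mm]\Big\lfloor\dfrac14\Big(\dfrac n{48\ln n}\Big)^{p-1}\Big\rfloor,&1<p\le2.\end{cases}$$

For every randomized method with fewer than $T$ evaluations, there is a problem in $\mathcal P(n,p,\frac1{5000},\frac12)$ on which the output lies within $1/4$ of the dual solution with probability at most $1/n$. The problem has $C=\mathbb R^n$ and exactly two solutions.

*Proof.* Let $\tau:=(12\ln n/n)^{1/2}$. For large $n$, we have $\tau<1/5$ and $2\le T\le n/2$.

If $p=1$, take $a_i=2^{i-T-1}$. Then $a_1\ge2\tau$ and $\sum_{i\le j}a_i\le2a_j$. Also $16\tau^2T\le1$ for large $n$, so (3.6) holds.

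If $p>1$, take $a_1=\dots=a_{T-1}=(2\tau)^p$ and $a_T=1/2$. Since $T\le\frac14(2\tau)^{2-2p}$,

$$16\tau^2T\le(2\tau)^{4-2p}\le1,\qquad Ta_1\le\tfrac14(2\tau)^{2-p}\le\tfrac14,\qquad\sqrt T\,a_1\le\tau\le a_1^{1/p}.$$

Again (3.6) holds. By Lemma 3.4, every orthonormal family $(v_1,\dots,v_T)$ gives a problem of the required kind. Choose this family uniformly at random.

Fix the seed of the method. We may assume that it evaluates at exactly $T-1$ points $x^0,\dots,x^{T-2}$ and returns $x^{T-1}$. Consider the auxiliary run in which the evaluation at $x^k$ is answered by $F_k(x^k)$. By induction, $x^k$ in this run depends only on $v_1,\dots,v_k$.

Conditionally on these vectors, each $v_i$ with $i>k$ is uniform on the unit sphere of $V_k^\perp$. Lemma 2.3 gives

$$\mathbb P\big(\langle x^k,v_i\rangle>\tau\operatorname{dist}(x^k,V_k)\big)\le\exp(-n\tau^2/4)=n^{-3}.$$

There are at most $n^2$ pairs $(k,i)$. With probability at least $1-1/n$, therefore, each $x^k$ satisfies (3.14) with index $k$.

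On this event, Lemma 3.5 shows that the auxiliary run is the true run on $F$. Its output satisfies $\langle x^{T-1},v_T\rangle\le\tau\|x^{T-1}\|$. Every $x$ with $\|x-z\|\le1/4$, however, has $\langle x,v_T\rangle\ge1/4$ and $\|x\|\le5/4$. Since $\tau<1/5$, the output is not within $1/4$ of $z$.

Thus the success probability, averaged over the seed and the family, is at most $1/n$. Some fixed family has success probability at most $1/n$ over the seed. □

## 4. Comparison with deterministic methods

Randomization is necessary for a cost sublinear in $n$. The next example uses the usual orthogonality argument; see [5, Section 9.2] for its counterpart for saddle points.

**Example 4.1.** For a unit vector $z$, let $C=\mathbb R^n$ and

$$F_z(y):=y-\min\{1,2\langle y,z\rangle_+\}\,z.$$

If $y=y'+tz$ with $y'\perp z$, then $F_z(y)=y'+f(t)z$, where $f(t)=t-\min\{1,2t_+\}$. The function $f$ is $1$-Lipschitz and satisfies

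$$f(t)(t-1)\ge0,\qquad|f(t)|=\operatorname{dist}(t,\{0,1\}).$$

Hence the problem belongs to $\mathcal P(n,1,1,1)$, with solution set $\{0,z\}$ and dual solution $z$.

Run a deterministic method with fewer than $n$ evaluations on the identity mapping, and choose $z$ orthogonal to all its evaluation points. The method receives the same values, and returns the same point, for $F_z$ and for $F_{-z}$. Its error is at least $1$ on one of these problems.

For completeness we give a nearly matching upper bound. It combines the classical center of gravity method [11] with the strict extragradient cuts used in [1].

**Proposition 4.1.** For $\varepsilon\in(0,1)$, a deterministic method finds a point within $\varepsilon$ of the dual solution of every problem in $\mathcal P(n,p,\mu,\Delta)$ with $O(n\ln(2n/\varepsilon))$ evaluations. The constant depends only on $p$, $\mu$ and $\Delta$.

*Proof.* We may assume $\varepsilon\le\Delta$. Put $\delta:=\sqrt\kappa\,(\varepsilon/(2n+2))^p$. Starting from $Q=2B$, we maintain a convex body $Q\supset z+\delta B$.

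Let $b$ be the centroid of $Q$. If $Q\subset b+\varepsilon B$, return $b$. Otherwise choose $w\in Q$ with $\|w-b\|=\varepsilon$, and let $b':=b+(w-b)/(n+1)$. If both $b$ and $b'$ were at distance less than $\varepsilon/(2n+2)$ from $S$, their nearest solutions would be distinct and less than $\Delta$ apart. Thus one of the two points, say $x$, has $g(x)\ge\delta^2$ by (2.2). Four evaluations identify it.

By (2.1) and Lemma 2.2(ii), the unit vector $u$ along $E(x)-x$ satisfies $\langle u,z-x\rangle\ge\delta$. Replace $Q$ by $\{y\in Q:\langle u,y-x\rangle\ge0\}$, which still contains $z+\delta B$.

Write $x=(1-\theta)b+\theta w$ with $\theta\in\{0,1/(n+1)\}$. Up to a null set, the part removed from the old body $Q$ contains

$$(1-\theta)\{y\in Q:\langle u,y-b\rangle\le0\}+\theta w.$$

A halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume [6]. The removed fraction is therefore at least $(1-\theta)^n/e\ge e^{-2}$. Hence at most $e^2n\ln(2/\delta)$ cuts are made. □

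Fix $p\ge1$, $0<\mu\le1/5000$, $0<\Delta\le1/2$ and $0<\varepsilon\le1/4$. Table 1 collects the resulting bounds as $n\to\infty$, with success probability $2/3$ for randomized methods. The randomized lower bound for $p>2$ follows from that for $p=2$ by inclusion of the classes.

Table 1: evaluations needed to locate the dual solution within $\varepsilon$ on $\mathcal P(n,p,\mu,\Delta)$

| method | order | lower bound | upper bound |
|---|---|---|---|
| randomized | $p=1$ | $\Omega(\log n)$ | $O(\log n)$ |
| randomized | $1<p\le2$ | $\Omega((n/\log n)^{p-1})$ | $O(n^{p-1})$ |
| randomized | $p>2$ | $\Omega(n/\log n)$ | $O(n\log n)$ |
| deterministic | $p\ge1$ | $n$ | $O(n\log n)$ |

The logarithmic gaps in the last three rows remain open. The lower bounds concern Lipschitz mappings, and make no claim about the smaller class in which the Jacobian is also Lipschitz with a constant independent of $n$.

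## References

1. I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

2. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

3. P. H. Calamai and J. J. Moré. Projected gradient methods for linearly constrained problems. *Math. Program.*, 39:93–116, 1987.

4. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020.

5. R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494.

6. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

7. C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *Proceedings of the 34th International Conference on Machine Learning*, pages 1724–1732, 2017.

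8. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody*, 12:747–756, 1976.

9. J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13:1094–1122, 1992.

10. M. Lei and Y. He. An extragradient method for solving variational inequalities without monotonicity. *J. Optim. Theory Appl.*, 188:432–446, 2021. Example and table numbers refer to the preprint version.

11. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

12. M. Simchowitz, A. El Alaoui, and B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.

13. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.

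14. M. Ye and Y. He. A double projection method for solving variational inequalities without monotonicity. *Comput. Optim. Appl.*, 60:141–150, 2015.
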